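\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of High-Probability Convergence for Subset-Norm\\ via Summation by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the high-probability convergence theorem of Nguyen and Nguyen for \emph{Subset-Norm}, the AdaGrad variant in which each subset of coordinates shares one step size. Earlier proofs replace the step size by a predictable proxy and then control the resulting error. We use no proxy. Ville's inequality bounds all partial sums of an unweighted error sequence, and summation by parts carries this bound over to any nonincreasing step sizes, however they depend on the noise. The argument covers every partition and every base step size, needs no independence between coordinates, and improves the dimension dependence. For example, under dense noise the coefficient of $1/\sqrt T$ for coordinate-wise AdaGrad drops from $d^{2.5}$ to $d$. The same concentration estimates also give a short proof of the companion theorem for \emph{Subspace-Momentum}.
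\end{abstract}

\section{Introduction}

AdaGrad \citep{duchi,mcmahan} divides each stochastic gradient by an accumulator that already contains that gradient. The step size is therefore correlated with the noise, and the error term in the descent inequality is not a martingale. Since \citet{ward}, the usual remedy has been a proxy step size that is known before the gradient is drawn. \citet{nguyen}, building on \citet{liu23}, take this route for Subset-Norm, a memory-saving method that includes AdaGrad-Norm and coordinate-wise AdaGrad as special cases. The proxy makes the analysis long. Their proof bounds the proxy error, the largest noise vector and two self-normalized noise sums. It also uses two threshold-time arguments and a second pass through the descent inequality.

\paragraph{Our contributions.}
We show that all of these steps can be dropped.
\begin{itemize}
\item \textbf{A short proof for Subset-Norm (SN).} We prove the main theorem of \citet{nguyen} with a smaller bound (Section~\ref{sec:sn}). The proof has one concentration lemma, in which no step size appears, followed by three deterministic steps. The correlation is handled by one line of summation by parts.
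\item \textbf{A short proof for Subspace-Momentum (SM).} The estimates behind the same lemma give their second theorem, with smaller constants (Section~\ref{sec:sm}).
\end{itemize}
The complete proof for SN consists of Section~\ref{sec:tools} and Appendix~\ref{app:sn}.

\section{Preliminaries}

\subsection{Assumptions and Notations}\label{sec:assume}

The objective $f:\R^d\to\R$ is bounded below by $f_*$ and has an $L$-Lipschitz gradient, with $L>0$. Hence
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac L2\norm{y-x}^2\qquad\text{for all }x,y.
\end{equation}

\paragraph{Notations.}
The starting point $x_1$ is fixed, and $\Delta_1:=f(x_1)-f_*$. At the iterate $x_t$ we write $\nabla_t:=\nabla f(x_t)$, $g_t$ for the stochastic gradient and $\xi_t:=g_t-\nabla_t$ for the noise. We write $\E_t$ for expectation given the history $\F_t$ generated by $g_1,\dots,g_{t-1}$, and we assume $\E_t\xi_t=0$. Unmarked norms are Euclidean. Throughout, $\delta\in(0,1)$ and $\ell:=\log(1/\delta)$.

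We use $\tilde O$ as \citet{nguyen} do in passing from their explicit bound to their main theorem. It hides polylogarithmic factors, treats $\eta$, $\Delta_1$ and the initial accumulators $b_{0,i}$ as constants, and absorbs terms of order $c$ into $cL$. (The parameters $\eta$, $b_{0,i}$ and $c$ are introduced in Section~\ref{sec:sn}.) Our full theorem is explicit and needs no such convention.

\paragraph{Coordinate-wise sub-gaussian noise.}
For SN we assume that there is a vector $\sigma\in(0,\infty)^d$ with
\begin{equation}\label{eq:noise}
\E_t\exp(\xi_{t,j}^2/\sigma_j^2)\le e\qquad\text{for all $t$ and all coordinates $j$}.
\end{equation}
By Jensen's inequality, this is equivalent to the noise assumption of \citet{nguyen}.

\subsection{Two Standard Tools}\label{sec:tools}

The first tool is the maximal inequality of \citet{ville}, stated for the nonnegative supermartingale $\exp(X_1+\dots+X_t)$.

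\begin{lemma}[Ville]\label{lem:ville}
Suppose that each $X_t$ is $\F_{t+1}$-measurable and $\E_te^{X_t}\le1$. Then with probability at least $1-\delta$, we have $X_1+\dots+X_t\le\ell$ for all $t$ simultaneously.
\end{lemma}

The second is a textbook estimate \citep[proof of Proposition 2.5.2]{vershynin}. We include the proof to fix the constant.

\begin{lemma}\label{lem:mgf}
If a random vector $\xi$ has $\E\xi=0$ and $\E e^{\norm\xi^2/s^2}\le e$, then $\E e^{\ip v\xi}\le e^{s^2\norm v^2}$ for every $v$.
\end{lemma}
\begin{proof}
Let $v\ne0$, $a=s\norm v$ and $Y=\ip v\xi/a$, so that $\E Y=0$ and $\E e^{Y^2}\le e$. If $a\le1$, then $e^x\le x+e^{x^2}$ and Jensen's inequality give $\E e^{aY}\le\E e^{a^2Y^2}\le e^{a^2}$. If $a>1$, then $aY\le(a^2+Y^2)/2$ and Jensen's inequality give $\E e^{aY}\le e^{(a^2+1)/2}\le e^{a^2}$.
\end{proof}

\section{The Subset-Norm Step Size}\label{sec:sn}

Partition the coordinates into nonempty subsets $\Psi_1,\dots,\Psi_c$, and write $v^i$ for the restriction of a vector $v$ to $\Psi_i$. Given $\eta>0$ and $b_{0,i}>0$, SN runs
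\begin{equation}\label{eq:sn}
b_{t,i}^2=b_{t-1,i}^2+\norm{g_t^i}^2,\qquad x_{t+1}^i=x_t^i-\frac{\eta}{b_{t,i}}\,g_t^i\qquad(i=1,\dots,c).
\end{equation}
The noise level of subset $i$ is $s_i:=\norm{\sigma^i}$, so that $\sum_is_i^2=\norm\sigma^2$.

\subsection{High-Probability Convergence}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:assume}, for every partition and every $\eta>0$, the iterates \eqref{eq:sn} satisfy, with probability at least $1-2c\delta$,
\[
\frac1T\sum_{t=1}^T\norm{\nabla_t}^2\le\tilde O\left(\frac{K\max_is_i}{\sqrt T}+\frac{K^2}{T}\right),\qquad\text{where }K:=\norm\sigma^2+cL.
\]
\end{theorem}

The explicit version is Theorem~\ref{thm:full}, which we state and prove in Appendix~\ref{app:sn}. Since $\max_is_i\le\sum_is_i$ and $\norm\sigma^2\le\sum_is_i^4+c$, the original theorem follows at once.

\begin{corollary}[Theorem 3.1 of \citealp{nguyen}]\label{cor:source}
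With probability at least $1-2c\delta$,
\[
\frac1T\sum_{t=1}^T\norm{\nabla_t}^2\le
\tilde O\Bigl(\sum_is_i^4+\norm\sigma_\infty\bigl(\norm\sigma^2+c^{3/2}\bigr)+cL\Bigr)\cdot
\tilde O\left(\frac{\sum_is_i}{\sqrt T}+\frac{\norm\sigma^2+\sum_is_i+cL}{T}\right).
\]
\end{corollary}

\citet{nguyen} also give a version with all logarithms written out. In Appendix~\ref{app:compare} we recover it up to a constant factor, so no logarithm is lost. We also show there that its printed form needs small corrections.

\paragraph{Proof idea.}
Fix a subset $i$. The amount by which a step falls short of half its expected first-order progress, before scaling by the step size, is
\begin{equation}\label{eq:z}
z_{t,i}:=\tfrac12\norm{\nabla_t^i}^2-\ip{\nabla_t^i}{g_t^i}=-\ip{\nabla_t^i}{\xi_t^i}-\tfrac12\norm{\nabla_t^i}^2.
\end{equation}
The negative drift in $z_{t,i}$ pays for its variance. By Ville's inequality, with high probability \emph{every} partial sum of the $z_{t,i}$ is at most $2s_i^2\ell$. The descent inequality involves the weighted sum $\sum_tz_{t,i}/b_{t,i}$. Because $1/b_{t,i}$ is nonincreasing, this sum is a nonnegative combination of the partial sums, with total weight $1/b_{1,i}$. It is therefore at most $2s_i^2\ell/b_{0,i}$. The argument applies to each sample path, so the dependence of $b_{t,i}$ on $g_t$ plays no role.

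\subsection{Dependence on the Dimension}

Consider dense noise, with all $\sigma_j$ and $L$ of order one, and $c$ subsets of equal size. Then $K=\Theta(d)$ and $\max_is_i=\Theta(\sqrt{d/c})$. Table~\ref{tab:dim} compares the resulting rates with the dense-noise row of Table~2 in \citet{nguyen}. Every exponent decreases, and the intermediate partition no longer has the smallest bound. Both columns are upper bounds, so neither ranks the algorithms themselves.

\begin{table}[ht]
\centering
\caption{Rates under dense noise, up to logarithmic factors.}\label{tab:dim}
\begin{tabular}{lll}
\toprule
Partition & \citet{nguyen} & Theorem~\ref{thm:main}\\
\midrule
AdaGrad-Norm, $c=1$ & $d^{2.5}/\sqrt T+d^{3}/T$ & $d^{1.5}/\sqrt T+d^2/T$\\
Subset-Norm, $c=d^{0.8}$ & $d^{2.1}/\sqrt T+d^{2.2}/T$ & $d^{1.1}/\sqrt T+d^2/T$\\
AdaGrad-Coordinate, $c=d$ & $d^{2.5}/\sqrt T+d^{2.5}/T$ & $d/\sqrt T+d^2/T$\\
\bottomrule
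\end{tabular}
\end{table}

\section{Subspace-Momentum}\label{sec:sm}

Let $P:\R^d\to\R^k$ be a linear map such that $\Pi:=P^*P$ is a projection. It is an orthogonal projection because it is self-adjoint. Given $\beta\in[0,1)$ and $m_0=0$, SM runs
\begin{equation}\label{eq:sm}
m_t=\beta m_{t-1}+(1-\beta)Pg_t,\qquad x_{t+1}=x_t-\eta\,(P^*m_t+g_t-\Pi g_t).
\end{equation}

\begin{theorem}\label{thm:sm}
Replace \eqref{eq:noise} by $\E_t\exp(\norm{\xi_t}^2/\nu^2)\le e$ for some $\nu>0$, and let $\Delta_1>0$. Set $A=\frac{(3-\beta)L}{2(1-\beta)}$ and $\eta=\min\bigl\{\frac1{2A},\sqrt{\Delta_1/(\nu^2AT)}\bigr\}$. With probability at least $1-\delta$, the iterates \eqref{eq:sm} satisfy
\[
\frac1T\sum_{t=1}^T\norm{\nabla_t}^2\le\frac{4A\Delta_1}{T}+\frac{4\nu\sqrt{A\Delta_1}}{\sqrt T}+\frac{4\nu^2\ell}{T}.
\]
\end{theorem}

This is Theorem~4.1 of \citet{nguyen}, with each of the constants $8$, $7$ and $48$ reduced to $4$. The proof is in Appendix~\ref{app:sm}.

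\section{Related Works}

The proxy step size of \citet{ward} and its variants underlie the analyses of \citet{faw}, the high-probability results of \citet{liu23}, \citet{attia} and \citet{hong}, and the recent heavy-tailed analysis of \citet{liu26}. \citet{wang} give a simpler argument based on the previous step size. They assume only a variance bound, and their guarantee is polynomial in $1/\delta$. \citet{jiang} estimates the conditional bias of the normalized step directly, and obtains in-expectation and almost-sure results for i.i.d.\ heavy-tailed noise.

For AdaGrad-Norm, \citet{kavis} and \citet{attia} divide the descent inequality by the step size and sum the \emph{function values} by parts. This requires one step size common to all coordinates. It also requires a separate bound on $\max_tf(x_t)$, where a proxy is used again. For $c=1$, the result of \citet{attia} allows affine noise and has better dependence on the noise level and on $b_0$ than ours.

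Combining summation by parts with time-uniform concentration is not new. \citet{ivgi} use it for martingales with nondecreasing random weights, in parameter-free convex optimization. We apply the device to the drift-compensated sequence \eqref{eq:z}, with the step sizes as weights. We are not aware of an earlier non-convex analysis of AdaGrad that does this.

\paragraph{Comparison with Liu et al.\ and with Nguyen and Nguyen.}
These are the closest works. Both events in our Lemma~\ref{lem:event} already appear in \citet[Lemmas D.3 and D.4]{liu23} and, for subsets, in \citet{nguyen}. Since $2z_{t,i}=\norm{\xi_t^i}^2-\norm{g_t^i}^2$, our first event is their comparison of the accumulated noise with the accumulated stochastic gradients. They use it to estimate auxiliary noise sums. Our observation is that it controls the main error term directly, which makes those sums and the proxy unnecessary.

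\section{Conclusion and Future Works}

Monotonicity of the step sizes is enough to handle their correlation with sub-gaussian noise. This gives a short proof of the Subset-Norm theorem, with a better bound.

\paragraph{Future works.}
The step sizes of Adam and RMSProp are not monotone, so the argument does not cover them as it stands. It also leaves open the convergence of SN and SM used together, and the optimal dependence on the partition.

\begin{thebibliography}{99}

\bibitem[Attia and Koren(2023)]{attia}
A.~Attia and T.~Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. \emph{ICML}, 2023. arXiv:2302.08783.

\bibitem[Duchi et~al.(2011)]{duchi}
J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12:2121--2159, 2011.

\bibitem[Faw et~al.(2022)]{faw}
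M.~Faw, I.~Tziotis, C.~Caramanis, A.~Mokhtari, S.~Shakkottai, and R.~Ward. The power of adaptivity in SGD: Self-tuning step sizes with unbounded gradients and affine variance. \emph{COLT}, 2022.

\bibitem[Ghadimi et~al.(2015)]{ghadimi}
E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson. Global convergence of the heavy-ball method for convex optimization. \emph{European Control Conference}, 2015.

\bibitem[Hong and Lin(2024)]{hong}
Y.~Hong and J.~Lin. Revisiting convergence of AdaGrad with relaxed assumptions. \emph{UAI}, 2024. arXiv:2402.13794.

\bibitem[Ivgi et~al.(2023)]{ivgi}
M.~Ivgi, O.~Hinder, and Y.~Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. \emph{ICML}, 2023. arXiv:2302.12022.

\bibitem[Jiang(2027)]{jiang}
W.~Jiang. When does AdaGrad-Norm converge under heavy-tailed noise? arXiv:2612.48379, 2027.

\bibitem[Kavis et~al.(2022)]{kavis}
A.~Kavis, K.~Y. Levy, and V.~Cevher. High probability bounds for a class of nonconvex algorithms with AdaGrad stepsize. \emph{ICLR}, 2022.

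\bibitem[Liu(2026)]{liu26}
Z.~Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. \emph{ICML}, 2026. arXiv:2605.18694.

\bibitem[Liu et~al.(2023)]{liu23}
Z.~Liu, T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~L. Nguyen. High probability convergence of stochastic gradient methods. \emph{ICML}, 2023. Lemma numbers refer to arXiv:2302.14843.

\bibitem[McMahan and Streeter(2010)]{mcmahan}
H.~B. McMahan and M.~Streeter. Adaptive bound optimization for online convex optimization. \emph{COLT}, 2010.

\bibitem[Nguyen and Nguyen(2025)]{nguyen}
T.~H. Nguyen and H.~L. Nguyen. Lean and mean adaptive optimization via Subset-Norm and Subspace-Momentum with convergence guarantees. \emph{ICML}, 2025. arXiv:2411.07120.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Ville(1939)]{ville}
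J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Wang et~al.(2023)]{wang}
B.~Wang, H.~Zhang, Z.-M. Ma, and W.~Chen. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. \emph{COLT}, 2023.

\bibitem[Ward et~al.(2019)]{ward}
R.~Ward, X.~Wu, and L.~Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. \emph{ICML}, 2019.

\bibitem[Yang et~al.(2016)]{yang}
T.~Yang, Q.~Lin, and Z.~Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

\end{thebibliography}

\appendix

\section{Subset-Norm: Full Theorem and Proof}\label{app:sn}

\begin{theorem}\label{thm:full}
Make the assumptions of Section~\ref{sec:assume} and let $\rho_i:=s_i$. If the coordinates of each $\xi_t$ are independent given $\F_t$, one may instead take the smaller value $\rho_i:=\max_{j\in\Psi_i}\sigma_j$. Define
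\[
B_i:=b_{0,i}+2s_i\sqrt{T+\ell},\qquad
\lambda_i:=\log\frac{\max\{B_i,4\eta L\}}{b_{0,i}},\qquad
G:=\frac{4\Delta_1}{\eta}+\sum_{i=1}^c\left(\frac{8\rho_i^2\ell}{b_{0,i}}+4\eta L\lambda_i\right).
\]
Then with probability at least $1-2c\delta$, the iterates \eqref{eq:sn} satisfy
\[
\sum_{t=1}^T\norm{\nabla_t}^2\le G\,\bigl(\max_iB_i+G\bigr).
\]
\end{theorem}

Theorem~\ref{thm:main} follows by taking $\rho_i=s_i$, since then $G=\tilde O(K)$ and $\max_iB_i\le2\sqrt T\max_is_i+\tilde O(K)$.

\subsection{The concentration lemma}

Let $Z_{t,i}:=z_{1,i}+\dots+z_{t,i}$, with $z_{t,i}$ as in \eqref{eq:z}.

\begin{lemma}\label{lem:event}
With probability at least $1-2c\delta$, every subset $i$ satisfies
\[
\text{\rm(a)}\quad Z_{t,i}\le2\rho_i^2\ell\ \text{ for all }t\le T,\qquad\qquad
\text{\rm(b)}\quad\sum_{t=1}^T\norm{\xi_t^i}^2\le s_i^2(T+\ell).
\]
\end{lemma}
\begin{proof}
The quantity $\norm{\xi_t^i}^2/s_i^2$ is the average of the $\xi_{t,j}^2/\sigma_j^2$, $j\in\Psi_i$, with weights $\sigma_j^2/s_i^2$. Convexity of the exponential and \eqref{eq:noise} therefore give
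\begin{equation}\label{eq:m1}
\E_t\exp\bigl(\norm{\xi_t^i}^2/s_i^2-1\bigr)\le1.
\end{equation}
By Lemma~\ref{lem:mgf}, $\E_t\exp\bigl(\ip v{\xi_t^i}-\rho_i^2\norm v^2\bigr)\le1$ for every $\F_t$-measurable $v$. (In the independent case, apply the lemma to each coordinate and multiply.) For $v=-\nabla_t^i/(2\rho_i^2)$ this reads
\begin{equation}\label{eq:m2}
\E_t\exp\bigl(z_{t,i}/(2\rho_i^2)\bigr)\le1.
\end{equation}
Apply Lemma~\ref{lem:ville} to \eqref{eq:m2} and to \eqref{eq:m1}, and take a union bound over the $2c$ events.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}

\begin{proof}
Fix a sample path on which (a) and (b) hold. Put
\[
Q_i:=\sum_{t=1}^T\frac{\norm{\nabla_t^i}^2}{b_{t,i}},\qquad Q:=\sum_{i=1}^cQ_i.
\]
Since $b_{t,i}$ is nondecreasing in $t$, we have $\sum_t\norm{\nabla_t^i}^2\le b_{T,i}Q_i$. It therefore suffices to show that $b_{T,i}\le B_i+Q_i$ and $Q\le G$.

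\medskip\noindent\emph{Step 1: summation by parts.} By (a),
\begin{equation}\label{eq:abel}
\frac{Q_i}2-\sum_{t=1}^T\frac{\ip{\nabla_t^i}{g_t^i}}{b_{t,i}}
=\sum_{t=1}^T\frac{z_{t,i}}{b_{t,i}}
=\frac{Z_{T,i}}{b_{T,i}}+\sum_{t=1}^{T-1}\left(\frac1{b_{t,i}}-\frac1{b_{t+1,i}}\right)Z_{t,i}
\le\frac{2\rho_i^2\ell}{b_{0,i}},
\end{equation}
because the coefficients of the $Z_{t,i}$ are nonnegative and sum to $1/b_{1,i}\le1/b_{0,i}$.

\medskip\noindent\emph{Step 2: the accumulator.} Expanding $\norm{\nabla_t^i}^2=\norm{g_t^i-\xi_t^i}^2$ shows that $\norm{g_t^i}^2\le\norm{\nabla_t^i}^2+2\ip{g_t^i}{\xi_t^i}$. Sum over $t$, and apply Cauchy--Schwarz with $\sum_t\norm{g_t^i}^2\le b_{T,i}^2$ and (b):
\[
b_{T,i}^2\le b_{0,i}^2+b_{T,i}Q_i+2b_{T,i}\,s_i\sqrt{T+\ell}\le b_{T,i}(B_i+Q_i).
\]
Thus $b_{T,i}\le B_i+Q_i$. In particular $b_{T,i}\le\max\{B_i,4\eta L\}\bigl(1+\frac{Q_i}{4\eta L}\bigr)$, so
\begin{equation}\label{eq:log}
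\log\frac{b_{T,i}}{b_{0,i}}\le\lambda_i+\frac{Q_i}{4\eta L}.
\end{equation}

\medskip\noindent\emph{Step 3: descent.} Sum \eqref{eq:smooth} along the iterates and divide by $\eta$. Since $\norm{g_t^i}^2/b_{t,i}^2=1-b_{t-1,i}^2/b_{t,i}^2\le2\log(b_{t,i}/b_{t-1,i})$, we get
\[
\sum_{i,t}\frac{\ip{\nabla_t^i}{g_t^i}}{b_{t,i}}
\le\frac{\Delta_1}\eta+\frac{\eta L}2\sum_{i,t}\frac{\norm{g_t^i}^2}{b_{t,i}^2}
\le\frac{\Delta_1}\eta+\eta L\sum_i\log\frac{b_{T,i}}{b_{0,i}}.
\]
Using \eqref{eq:abel} on the left and \eqref{eq:log} on the right,
\[
\frac Q2\le\frac{\Delta_1}\eta+\sum_i\left(\frac{2\rho_i^2\ell}{b_{0,i}}+\eta L\lambda_i\right)+\frac Q4=\frac G4+\frac Q4.
\]
Hence $Q\le G$.
\end{proof}

\section{Comparison with the Explicit Bound of Nguyen and Nguyen}\label{app:compare}

This appendix only compares formulas, and none of the results above depends on it. Write $S=\sum_is_i$, $b=\min_ib_{0,i}$, $\alpha=\norm\sigma_\infty\sqrt{c\ell}$ and $\log^+x=\max\{\log x,0\}$. Define
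\begin{align*}
B^*&:=\sum_ib_{0,i}+\frac{2\Delta_1}\eta+\frac{8\ell\norm\sigma^2}b+\bigl(4\sqrt T+\sqrt\ell\bigr)S+8c\eta L\log^+\frac{4\eta L}b,\\
H&:=\sum_i\Bigl(s_i^2\log\frac T\delta+2\alpha\Bigr)\Bigl(\frac{8\ell s_i^2}{b_{0,i}^2}+2\log\bigl(1+s_i^2(T+\ell)\bigr)\Bigr),\\
G^*&:=\frac{\Delta_1}\eta+H+\Bigl(\norm\sigma^2\log\frac T\delta+c\eta L+4c\alpha\Bigr)\log\frac{B^*}b.
\end{align*}
Theorem~E.1 of \citet{nguyen} asserts that $\sum_t\norm{\nabla_t}^2\le G^*B^*$ with probability at least $1-6c\delta$, with $\log$ in place of $\log^+$. Its proof uses independence of the noise coordinates, although its statement does not list this assumption.

\subsection{Recovering the bound}

\begin{corollary}\label{cor:explicit}
With probability at least $1-2c\delta$, we have $\sum_t\norm{\nabla_t}^2\le C\,G^*B^*$. One may take $C=32$ if the noise coordinates are conditionally independent, or if every subset has at most $c$ elements. Without either condition, provided $c\ge2$ or $\Delta_1>0$, one may take
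\[
C=32+\frac{32}{b\log\bigl(c+2\Delta_1/(\eta b)\bigr)}.
\]
\end{corollary}
\begin{proof}
We bound the two factors in Theorem~\ref{thm:full}. Let $v=4\eta L/b$. The map $x\mapsto4\eta L\log\max\{x,4\eta L\}$ is $1$-Lipschitz, so $4\eta L\lambda_i\le4\eta L\log^+v+(B_i-b_{0,i})$. With $\rho_i\le s_i$ this gives
\[
\max_iB_i+G\le\sum_ib_{0,i}+4S\sqrt{T+\ell}+\frac{4\Delta_1}\eta+\frac{8\ell\norm\sigma^2}b+4c\eta L\log^+v\le4B^*.
\]
Next, $B_i/b_{0,i}\le\bigl(1+S(\sqrt T+\sqrt\ell)/b\bigr)^2\le(B^*/b)^2$ and $v\le1+v\log^+v\le B^*/b$. Hence $\lambda_i\le2\log(B^*/b)$, and
\[
\frac G8\le\frac{\Delta_1}\eta+c\eta L\log\frac{B^*}b+R,\qquad\text{where }R:=\sum_i\frac{\rho_i^2\ell}{b_{0,i}}.
\]
Under either condition we can take $\rho_i\le\sqrt c\,\norm\sigma_\infty$. Put $u_i=s_i\sqrt\ell/b_{0,i}$, so that $1+u_i\le B^*/b$. Then
\[
R\le\alpha\sum_iu_i\le\alpha\sum_i\bigl(u_i^2+\log(1+u_i)\bigr)\le H+c\alpha\log\frac{B^*}b,
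\]
and so $G\le8G^*$. In the general case, use $R\le\ell\norm\sigma^2/b$ and $G^*\ge\ell\norm\sigma^2\log\bigl(c+2\Delta_1/(\eta b)\bigr)$.
\end{proof}

\subsection{Why the printed bound needs corrections}

Corollary~\ref{cor:explicit} departs from the printed bound in three ways, and each is needed. All examples below use $c=1$, $\eta=1$, $f(x)=\frac L2\norm x^2$ and $f_*=0$.

\paragraph{The positive part.}
Take $d=L=1$, $x_1=0$, $b=8$ and exact gradients, and let $\sigma\to0$. With $\log$ in place of $\log^+$, we get $B^*\to8(1-\log2)>0$ and $G^*\to\log(1-\log2)<0$. The bound would be negative.

\medskip
For the other two examples, let $u=d^{-1/2}(1,\dots,1)$ and $\xi_t=\pm su$ with independent fair signs, so that $\sigma_j=s/\sqrt d$. Take $\delta=2^{-T}/7$, so that $\ell\le T$ for $T\ge7$. The event $E$ that all signs are negative has probability greater than $6\delta$, so the bound would have to hold on $E$.

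Now multiply $L$, $s$ and $b$ by $\varepsilon$. This leaves the iterates unchanged, and it scales $\sum_t\norm{\nabla_t}^2$ by $\varepsilon^2$ and $B^*$ by $\varepsilon$. Letting $\varepsilon\to0$, we may therefore replace $G^*$ by
\[
G^\circ:=\Delta_1+16\alpha\ell s^2/b^2+(L+4\alpha)\log(B^*/b).
\]

\paragraph{A factor $C>1$, even in dimension one.}
Take $d=L=x_1=1$, $s=10^{-3}$, $b=n$ and $T=10n$, and let $n\to\infty$. On $E$ we have $x_{t+1}-s=(1-1/b_{t,1})(x_t-s)$, so $x_t\ge s+(1-s)(1-1/n)^{t-1}$. Hence
\[
\liminf_{n\to\infty}\frac1n\sum_t\norm{\nabla_t}^2\ge\int_0^{10}\bigl(s+(1-s)e^{-\tau}\bigr)^2\,d\tau>0.501.
\]
However, $B^*\le n+5s\sqrt{10n}+O(1)$ and $\alpha\le s\sqrt{10n}$, so $\limsup_nG^\circ B^*/n\le\frac12+200s^2=0.5002$.

\paragraph{No absolute $C$ for arbitrary dependent coordinates.}
Take $x_1=0$, $s=b=1$ and $L=1/(4\sqrt T)$, and let $d\to\infty$, so that $\alpha\to0$. On $E$ we have $x_t=y_tu$ and $g_t=-\gamma_tu$, where $\gamma_t=1-Ly_t$. By induction on $t\le T$,
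\[
1=\gamma_1\ge\dots\ge\gamma_t\ge\tfrac12,\qquad
\frac1{2\sqrt{t+1}}\le y_{t+1}-y_t=\frac{\gamma_t}{b_{t,1}}\le\frac1{\sqrt t},\qquad y_{t+1}\le2\sqrt t.
\]
Thus $\sum_t\norm{\nabla_t}^2=L^2\sum_ty_t^2=\Omega(T)$, whereas $B^*=O(T)$ and $G^\circ B^*=O(\sqrt T\log T)$.

\section{Subspace-Momentum: Proof of Theorem~\ref{thm:sm}}\label{app:sm}

We use the shifted iterates that are standard for momentum methods \citep{ghadimi,yang}.

\begin{proof}
Let $w_t=P^*m_t$, so that $w_0=0$ and $w_t=\beta w_{t-1}+(1-\beta)\Pi g_t$. By convexity, $\norm{w_t}^2\le\beta\norm{w_{t-1}}^2+(1-\beta)\norm{g_t}^2$. Summing over $t\le T$ gives $\sum_t\norm{w_t}^2\le\sum_t\norm{g_t}^2$.

Put $\kappa=\beta/(1-\beta)$ and $y_t=x_t-\eta\kappa w_{t-1}$. Then $y_1=x_1$. Since $w_t+\kappa(w_t-w_{t-1})=\Pi g_t$, we have $y_{t+1}=y_t-\eta g_t$. Sum \eqref{eq:smooth} along the $y_t$, and use $\norm{\nabla_t-\nabla f(y_t)}\le\eta L\kappa\norm{w_{t-1}}$:
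\begin{equation}\label{eq:smdescent}
\sum_t\ip{\nabla_t}{g_t}\le\frac{\Delta_1}\eta+\frac{\eta L}2\sum_t\norm{g_t}^2+\eta L\kappa\sum_t\norm{w_{t-1}}\norm{g_t}
\le\frac{\Delta_1}\eta+a\sum_t\norm{g_t}^2,
\end{equation}
where $a:=A\eta\le\frac12$. The last step uses Cauchy--Schwarz and $L(\frac12+\kappa)\le A$.

Let $z_t=\frac12\norm{\nabla_t}^2-\ip{\nabla_t}{g_t}=\frac12(\norm{\xi_t}^2-\norm{g_t}^2)$. As in \eqref{eq:m2}, Lemma~\ref{lem:mgf} gives $\E_te^{z_t/(2\nu^2)}\le1$. The variable
\[
X_t:=(1-2a)\frac{z_t}{2\nu^2}+\frac a2\left(\frac{\norm{\xi_t}^2}{\nu^2}-1\right)=\frac{z_t+a\norm{g_t}^2-a\nu^2}{2\nu^2}
\]
is a convex combination of $z_t/(2\nu^2)$, $\norm{\xi_t}^2/\nu^2-1$ and $0$, so $\E_te^{X_t}\le1$. By Lemma~\ref{lem:ville}, with probability at least $1-\delta$,
\[
\sum_t\bigl(z_t+a\norm{g_t}^2\bigr)\le a\nu^2T+2\nu^2\ell.
\]
Adding this to \eqref{eq:smdescent} and substituting the value of $\eta$,
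\[
\frac12\sum_t\norm{\nabla_t}^2\le\frac{\Delta_1}\eta+A\eta\nu^2T+2\nu^2\ell\le2A\Delta_1+2\nu\sqrt{A\Delta_1T}+2\nu^2\ell.\qedhere
\]
\end{proof}

\end{document}
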